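# Convexity of SSLM Beyond Hilbert Space: A Sharp Accuracy Threshold and Optimal Training Time in the $p$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small sphere and large margin (SSLM) model for anomaly detection was recently shown to be a convex quadratic program with a unique optimal center. We ask how much of this survives when distances are measured in a $p$-norm. For every $p\in[1,\infty)\setminus\{2\}$ and all nondegenerate hyperparameters, uniqueness fails and training is NP-hard. Near $p=2$, however, the loss of convexity is smaller than every power of $|p-2|$. A single linear program trains the model to accuracy of order $|p-2|\,\theta^{2/|p-2|}$, where $\theta<1$ is an explicit function of the hyperparameters, and improving this by a large enough constant factor is NP-hard. For fixed $p\ne2$, we reach accuracy $\varepsilon$ in time $2^{O(\varepsilon^{-\max\{p,2\}})}$ times a polynomial, which is optimal under the Gap Exponential Time Hypothesis. For the hard-margin model we determine the exponent of the running time up to a factor $\log(1/\varepsilon)$.

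**Keywords:** small sphere and large margin, support vector data description, convex relaxation, approximation scheme, Gap-ETH

## 1. Introduction and Background

A sphere-based anomaly detector encloses the normal (positive) examples in a small ball and keeps the known anomalies (negative examples) outside it. Without negative examples, training is convex in every norm. Negative examples add concave terms. In a Hilbert space these terms are harmless, because a difference of two squared distances is an affine function of the center. This paper studies the model when that identity is unavailable.

### 1.1 Related work

Consider data $x_1,\dots,x_\ell\in\mathbb R^d$ with labels $y_i=1$ for $i\le m$ and $y_i=-1$ for the other $n=\ell-m$ examples. Let $\|\cdot\|$ be the $p$-norm and put $D_i(a)=\|x_i-a\|^p$. We study

$$
\min_{a\in\mathbb R^d,\ r,t\ge0}\ \ \nu r-\mu t+\frac1\ell\sum_{i\le m}\big(D_i(a)-r\big)_++\frac b\ell\sum_{i>m}\big(r+t-D_i(a)\big)_+ . \tag{$\mathcal F_p$}
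$$

For $p=2$ this is the SSLM of Wu and Ye (2009), and $\mu=0$ gives the support vector data description (SVDD) with negative examples of Tax and Duin (2004). Liu, Wang, Chu and Wu (2024) proved that $(\mathcal F_2)$ is equivalent to a convex quadratic program with a unique optimal center when

$$
\boxed{\ \nu+\mu<\pi,\qquad \mu\le b(1-\pi),\qquad\text{where }\pi:=m/\ell.\ } \tag{1.1}
$$

Exact separation by a Euclidean sphere is also tractable (O'Rourke et al., 1986; Eiben et al., 2023).

For other norms, Bhusal et al. (2026) studied the VC dimension of ball classifiers. The $\ell_p$-norm SVDD of Rahimzadeh Arashloo (2022) changes the penalty on the slack variables and keeps the Hilbert distance. We know of no approximation guarantee or hardness result for $(\mathcal F_p)$ with $p\ne2$ in unbounded dimension.

The closest algorithmic work concerns discrete centers. Eiben et al. (2023) proved that separation by a Hamming ball is NP-hard. Li et al. (2002) gave an approximation scheme for Closest String by combining enumeration with the randomized rounding of Raghavan and Thompson (1987). Deng et al. (2003) allowed negative strings, and Cygan et al. (2016) proved running-time lower bounds for Closest String. Our approximation schemes follow the plan of Li et al. Our lower bounds borrow from Charikar et al. (2011) the idea of merging many violated local equations into one large discrepancy. Since our center is continuous, the reduction must also make the objective itself enforce discreteness.

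### 1.2 Motivation

*Choice of norm.* The exponent $p$ decides whether one large deviation or many small ones make an observation anomalous. It is a natural modeling choice, and it leaves one-class SVDD convex.

*Stability of convexity.* The reformulation of Liu et al. rests on an exact cancellation. One might expect a change of the exponent by $s$ to create a nonconvexity of order $s$. The true order is exponentially small in $1/s$.

### 1.3 Contribution

Define

$$
q=\max\{p,2\},\qquad \bar B=\min\{\pi-\nu,\ b(1-\pi)\},\qquad \theta=\frac{\bar B}{\nu+\bar B},\qquad \Delta_p=|p-2|\,\theta^{2/|p-2|}.
$$

Here $\theta$ is the largest ratio of negative to positive weight that the dual problem allows.

- *Convex relaxation.* We give a convex relaxation of $(\mathcal F_p)$ whose worst-case gap is $\Theta(\Delta_p)$ as $p\to2$. Unless P = NP, no polynomial-time method improves on it by more than a constant factor (Theorem 6).
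- *Loss of uniqueness.* For each choice of hyperparameters satisfying (1.1), $p=2$ is the only exponent for which the optimal center is always unique (Corollary 5).
- *Optimal training time.* For fixed $p\ne2$, the cost of accuracy $\varepsilon$ is $2^{\Theta(\varepsilon^{-q})}$, up to polynomial factors and assuming Gap-ETH (Theorem 7).
- *Hard margin.* The hard-margin model has a polynomial-time approximation scheme with exponent $O(\varepsilon^{-q}\log(1/\varepsilon))$. Under Gap-ETH, an exponent $\Omega(\varepsilon^{-q})$ is necessary (Theorem 8).

### 1.4 Outline

Section 2 introduces the relaxation. Section 3 describes the hard instances, and Section 4 proves the complexity results. Section 5 concludes. Three longer proofs are in the appendices.

## 2. The Convex Relaxation

Fix rational $\nu>0$, $\mu\ge0$, $b>0$ and $\pi\in(0,1)$ satisfying (1.1). In $(\mathcal F_p)$ we normalize the data so that $\|x_i\|\le1$. A solution is *$\varepsilon$-optimal* if its value exceeds the minimum by at most $\varepsilon\in(0,1/2]$.

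Positive constants $c,C$ may depend on the hyperparameters and on $p$, but not on the data or on $\varepsilon$. In statements about $p$ near $2$, they are also independent of $p$. In algorithmic statements, $p$ is rational and $I$ is the input length. Real quantities are replaced by rational approximations with polynomially many bits, for which our estimates leave room.

Write $\psi(u)=|u|^p$. We repeatedly use

$$
|\psi(x+u)-\psi(x)|\le p(|x|+|u|)^{p-1}|u|\le\eta|x|^p+C\eta^{1-p}|u|^p\qquad(0<\eta\le1). \tag{2.1}
$$

For $D\in\mathbb R_+^\ell$, let $L(D)$ be the minimum over $r,t\ge0$ of the objective of $(\mathcal F_p)$ with $D_i$ in place of $D_i(a)$. Training amounts to minimizing $G(a):=L(D(a))$.

Let $\Lambda$ be the set of $\lambda\in[0,1/\ell]^m\times[0,b/\ell]^n$ whose totals $A=\sum_{i\le m}\lambda_i$ and $B=\sum_{i>m}\lambda_i$ satisfy $A-B=\nu$ and $B\ge\mu$. This set is nonempty by (1.1). On it, $A\le1$ and $B/A\le\theta$. Part (i) of the next lemma is the duality argument of Liu et al., applied with the center fixed.

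**Lemma 1.** *(i) We have $L(D)=\max_{\lambda\in\Lambda}\sum_iy_i\lambda_iD_i$. Hence $L$ is convex and*

$$
|L(D)-L(D')|\le\frac{\max\{1,b\}}{\ell}\sum_i|D_i-D_i'|. \tag{2.2}
$$

*(ii) There are explicit $\rho_j\ge0$ with $\sum_j\rho_j^p\le C$ such that setting a coordinate with $|a_j|>\rho_j$ to zero does not increase $\sum_iy_i\lambda_iD_i(a)$ for any $\lambda\in\Lambda$. In particular, $G$ attains its minimum in the box $\mathcal B=\prod_j[-\rho_j,\rho_j]$.*

**Proof.** (i) If $r<0$, replacing $(r,t)$ by $(0,(r+t)_+)$ lowers the objective by at least $(\pi-\nu-\mu)|r|$. So the constraint $r\ge0$ can be dropped, and linear programming duality gives the formula.

(ii) Put $w_j=\frac1\ell\sum_i|x_{ij}|^p$, so that $\sum_jw_j\le1$. Coordinate $j$ contributes $f(a_j)$, where $f(u)=\sum_iy_i\lambda_i\psi(u-x_{ij})$. By (2.1) with $\eta=\nu/4$, we have $f(u)\ge\frac\nu2|u|^p-Cw_j$. Also $f(0)\le w_j$. It suffices to take $\rho_j^p=2(C+1)w_j/\nu$. ∎

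We now let the center be a finitely supported random vector $U$:

$$
\inf_U\ L\big(\mathbb E D_1(U),\dots,\mathbb E D_\ell(U)\big). \tag{$\mathcal R_p$}
$$

The arguments of $L$ are linear in the $d$ marginal laws of $U$, so $(\mathcal R_p)$ is convex. By Lemma 1(ii), we may assume $U\in\mathcal B$. The *gap* of the relaxation is $\min G$ minus its value.

Given a box $\mathcal Q\subseteq\mathcal B$, restrict each marginal to a grid of mesh at most $c\varepsilon/d$ in the corresponding side of $\mathcal Q$. This gives a linear program $\mathrm{LP}(\mathcal Q)$ of size polynomial in $I$ and $1/\varepsilon$. By (2.1) and (2.2), its value is at most $\min_{\mathcal Q}G+\varepsilon/2$.

Near $p=2$, the mean of a random center is almost as good as the random center itself.

**Theorem 2.** *If $0<|p-2|\le1/2$, then every random $U\in\mathcal B$ satisfies*

$$
G(\mathbb EU)\le L(\mathbb ED(U))+C\Delta_p .
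$$

**Proof.** Let $s=|p-2|$ and $\beta(x,u)=\psi(x+u)-\psi(x)-\psi'(x)u\ge0$. We first show that

$$
\theta\beta(x',u)-\beta(x,u)\le C\Delta_pS^p,\qquad S:=|x|+|x'|+|u|. \tag{2.3}
$$

Assume $u\ne0$. For $p>2$,

$$
2^{2-p}|u|^p\le\beta(x,u)\le\tbinom p2S^{p-2}u^2 ,
$$

and for $p<2$ both inequalities are reversed. The right one is Taylor's formula. For the left one, the integral of $\psi''$ over an interval of length $v$ is extremal when the interval is centered at $0$, where it equals $p2^{2-p}v^{p-1}$. Integrating over $0\le v\le|u|$ gives the bound. The same bounds hold for $x'$.

With $\tau=|u|/S$, both cases read $c_1\tau^q\le\beta/S^p\le c_2\tau^{q-s}$, where $c_1\le1$ and $c_2/c_1\le e^{Cs}$. Put $\tau_0=(\theta c_2/c_1)^{1/s}\le C\theta^{1/s}$. The left side of (2.3) is at most

$$
c_1S^p\tau^{q-s}(\tau_0^s-\tau^s).
$$

This is nonpositive for $\tau\ge\tau_0$. For $\tau<\tau_0$, since $q-s\ge1$, it is at most

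$$
sS^p\tau_0^s\,\tau^{q-s}\ln(\tau_0/\tau)\le sS^p\tau_0^q\le C\Delta_pS^p .
$$

This proves (2.3).

Now write $V=U-\mathbb EU$ and $\xi_i=\mathbb EU-x_i$. Then $\mathbb ED_i(U)-D_i(\mathbb EU)=\sum_j\mathbb E\beta(\xi_{ij},V_j)$. Fix $\lambda\in\Lambda$. If $B>0$, draw a positive index $i$ and a negative index $i'$ with probabilities proportional to $\lambda$, independently of $U$. Since $B\le\theta A$,

$$
\sum_{k=1}^{\ell}y_k\lambda_k\big(D_k(\mathbb EU)-\mathbb ED_k(U)\big)\le A\,\mathbb E\sum_j\big[\theta\beta(\xi_{i'j},V_j)-\beta(\xi_{ij},V_j)\big]\le C\Delta_p .
$$

The last step uses (2.3) and $\|\xi_i\|,\|\xi_{i'}\|,\|V\|\le C$. If $B=0$, the left side is nonpositive. Lemma 1(i) completes the proof. ∎

## 3. Hard Instances and the Loss of Uniqueness

In this section $p\ne2$. Let $0<B<A\le2$ with $A-B=\nu$, and let $0<\kappa\le A$.

### 3.1 A double well

For $H\ge0$, define

$$
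\phi_H(u)=\tfrac12\big(\psi(H+u)+\psi(H-u)\big),\qquad \chi_H(u)=\tfrac12\big(\psi(H+u)-\psi(H-u)\big).
$$

Placing one class at $\pm1$ and the other at $0$ produces the even potential

$$
W=A\phi_1-B\psi\quad(p<2),\qquad\qquad W=A\psi-B\phi_1\quad(p>2).
$$

It has two wells, as the next lemma shows. The proof is in Appendix A.

**Lemma 3.** *There is $u_0>0$ such that $W$ strictly decreases on $[0,u_0]$ and strictly increases on $[u_0,\infty)$. Hence*

$$
\omega:=\min\Big\{W(u)-W(u_0):\ \big||u/u_0|^p-1\big|\ge\tfrac1{12}\Big\}>0 .
$$

*If $s=|p-2|$ is small and $B$ is bounded away from zero, then $u_0\asymp(B/A)^{1/s}$ and $\omega\asymp su_0^2$.*

### 3.2 The reduction

In Gap-3SAT, one must distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses. For some constant $\delta_0\in(0,1/2)$, this is NP-hard (Arora et al., 1998). *Gap-ETH* asserts that, for some $\delta_0,c>0$, no randomized algorithm solves it in time $O(2^{cn_0})$ on formulas with $n_0$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

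The following proposition is the source of all our lower bounds. It is proved in Appendix B.

**Proposition 4.** *Take a Gap-3SAT formula, a number $t_0\in\{0,1/2\}$ and an integer $1\le k\le N:=12n_0$. Put $\gamma=(k/N)^{1/q}$ and $\bar u=\min\{u_0,1\}$. Suppose that $\gamma u_0\le1$ and that $\Gamma\in(0,1]$ satisfies*

$$
\Gamma\le c\min\{\omega,\ \kappa\bar u\gamma\}-C\gamma^2u_0^2, \tag{3.1}
$$

*where $c,C$ are suitable constants that are uniform for bounded $p$ and $u_0$. In time polynomial in $N$, $2^k$ and $1/\Gamma$, one can construct data with $\|x_i\|^p\le1+t_0$ and the following properties.*

*(a) If the formula is satisfiable, some center has $D_i=1$ for all positive examples and $D_i=1+t_0$ for all negative examples. For every formula, some random center has these values in expectation.*

*(b) If the formula is unsatisfiable, every center admits weights $\lambda_i\ge0$ with class totals $A$ and $B$ such that*

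$$
\sum_iy_i\lambda_iD_i\ge\nu-Bt_0+\Gamma .
$$

*For $k=1$, the positive weights can be taken in $\{(A\pm\kappa)/m\}$ and the negative weights equal to $B/n$.*

*(c) The data set is invariant under negating the first $N$ coordinates together. For every formula, the conclusion of (b) holds at all centers whose first $N$ coordinates vanish.*

For $(\mathcal F_p)$ we take

$$
k=1,\qquad t_0=0,\qquad 0<\kappa<\min\{\nu,\ \pi-\nu-\mu\},\qquad B=\min\{b(1-\pi),\ \pi-\nu-\kappa\}, \tag{3.2}
$$

and replicate the two classes so that $m/\ell=\pi$. The weights in (b) then lie in $\Lambda$. By Lemma 1,

$$
\min G\le\nu\ \text{ if the formula is satisfiable},\qquad \min G\ge\nu+\Gamma\ \text{ otherwise}. \tag{3.3}
$$

Thus a $(\Gamma/3)$-optimal solution decides the formula. Rounding the data to rationals is harmless, by (2.2) and Lemma 1(ii). For fixed $p$ and $\kappa$ and large $N$, condition (3.1) allows $\Gamma=cN^{-1/q}$.

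**Corollary 5.** *For every $p\in[1,\infty)\setminus\{2\}$, problem $(\mathcal F_p)$ has more than one optimal center on some data set.*

**Proof.** Use (3.2) with a large satisfiable formula. By (a) and (c), the first $N$ coordinates of an optimal center are not all zero. Negating them gives a second optimal center. ∎

## 4. The Complexity of Training

### 4.1 The accuracy threshold near $p=2$

In this subsection $p$ is part of the input.

**Theorem 6.** *There are $s_0,c,C>0$, depending only on the hyperparameters, such that the following hold for $0<|p-2|\le s_0$.*

*(i) The gap of $(\mathcal R_p)$ is at most $C\Delta_p$ on every data set and at least $c\Delta_p$ on some data set.*

*(ii) For $\varepsilon\ge C\Delta_p$, an $\varepsilon$-optimal solution can be found in time polynomial in $I$ and $1/\varepsilon$.*

*(iii) Unless $\mathrm P=\mathrm{NP}$, no algorithm does this for all $\varepsilon\ge c\Delta_p$, even if $p$ is restricted to one side of $2$.*

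**Proof.** Theorem 2 gives the upper bound in (i). Applied to a solution of $\mathrm{LP}(\mathcal B)$, it also gives (ii), after enlarging $C$.

For the lower bounds, use (3.2) with $\kappa=s=|p-2|$. Then $B/A=\theta e^{-O(s)}$, so Lemma 3 gives $u_0\asymp\theta^{1/s}$ and $\omega\asymp su_0^2\asymp\Delta_p$. Suppose that

$$
u_0\le\gamma\le s. \tag{4.1}
$$

Then $\kappa\bar u\gamma\ge su_0^2$ and $\gamma^2u_0^2\le s^2u_0^2$. For small $s$, condition (3.1) therefore allows $\Gamma=c'\Delta_p$ with a constant $c'>0$.

For (i), choose $N$ divisible by $24$ with $s/2\le\gamma\le s$. Then (4.1) holds for small $s$. Take a formula in which half of the clauses force one variable to be true and the other half force it to be false. The relaxation has value at most $\nu$ by Proposition 4(a), whereas $\min G\ge\nu+\Gamma$.

For (iii), given a formula, put $s=1/\lceil C'\ln N\rceil$ and $p=2\pm s$. If $C'$ and $N$ are large, then

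$$
u_0\le N^{-1/2}\le\gamma\le N^{-1/3}\le s,
$$

which gives (4.1). Moreover, $1/\Delta_p$ is polynomial in $N$. By (3.3), the algorithm would solve Gap-3SAT in polynomial time if $c<c'/3$. ∎

### 4.2 The optimal running time for fixed $p$

**Theorem 7.** *Fix $p\in[1,\infty)\setminus\{2\}$.*

*(i) A deterministic algorithm finds an $\varepsilon$-optimal solution of $(\mathcal F_p)$ in time $2^{C\varepsilon^{-q}}I^{O(1)}$.*

*(ii) Time polynomial in $I$ and $1/\varepsilon$ is impossible unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, time $2^{c\varepsilon^{-q}}I^{O(1)}$ is impossible for some $c>0$.*

**Proof.** (i) Put $h=\varepsilon^{q/p}$. Cut $[-\rho_j,\rho_j]$ into $\max\{1,\lceil\rho_j/h\rceil\}$ equal intervals. Each has length at most $2h_j$, where $h_j=\min\{h,\rho_j\}$. Since $\max\{1,\lceil z\rceil\}\le e^{z^p}$ for $z\ge0$, this divides $\mathcal B$ into at most

$$
\exp\Big(h^{-p}\sum_j\rho_j^p\Big)\le\exp(C\varepsilon^{-q})
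$$

boxes.

For each box $\mathcal Q$, solve $\mathrm{LP}(\mathcal Q)$ and let $U$ have independent coordinates with the resulting marginals. Fix $i$ and put $M_j=|x_{ij}|+\rho_j$. Then $h_j\le M_j$, $\sum_jM_j^p\le C$, and

$$
\operatorname{Var}D_i(U)\le p^2\sum_jM_j^{2p-2}h_j^2 .
$$

If $p<2$, the $j$th summand is at most $M_j^ph^p=M_j^p\varepsilon^2$. If $p>2$, it is at most $CM_j^ph^2=CM_j^p\varepsilon^2$. Consequently

$$
\mathbb E\,\frac1\ell\sum_i\big(D_i(U)-\mathbb ED_i(U)\big)^2\le C\varepsilon^2 .
$$

The conditional expectations of this quantity are computable from one-dimensional means and variances. Fix the coordinates one at a time without increasing the conditional expectation. By (2.2) and the Cauchy–Schwarz inequality, the resulting point satisfies

$$
G(a)\le L(\mathbb ED(U))+C\varepsilon\le\min_{\mathcal Q}G+C'\varepsilon .
$$

Return the best point over all boxes, with its optimal $r$ and $t$, and rescale $\varepsilon$.

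(ii) By (3.3), some accuracy $\varepsilon\asymp N^{-1/q}$ decides Gap-3SAT, on an instance of size polynomial in $N$. Since $\varepsilon^{-q}\asymp n_0$, both claims follow. ∎

### 4.3 The hard-margin model

Put $r(a)=\max_{i\le m}D_i(a)$ and $t(a)=\min_{i>m}D_i(a)-r(a)$. We are given $r>0$ and $t\in[0,r]$, with the promise that some $a^*$ satisfies $D_i(a^*)\le r$ for $i\le m$ and $D_i(a^*)\ge r+t$ for $i>m$. The task is to find $a$ with

$$
r(a)\le(1+\varepsilon)r,\qquad t(a)\ge t-\varepsilon r. \tag{$\mathcal H_p$}
$$

No normalization of the data is needed. If $t>\varepsilon r$, a solution gives a ball that separates the two classes exactly.

**Theorem 8.** *Fix $p\in[1,\infty)\setminus\{2\}$. A randomized algorithm solves $(\mathcal H_p)$ in time $\ell^{\,C\varepsilon^{-q}\log(1/\varepsilon)}I^{O(1)}$. Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, time $O(I^{c\varepsilon^{-q}})$ is impossible.*

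**Proof.** The algorithm is given in Appendix C. For the lower bound, apply Proposition 4 with

$$
A=2,\qquad B=\kappa=\nu=1,\qquad t_0=\tfrac12,\qquad k=\lceil(C'\varepsilon)^qN\rceil .
$$

For a large constant $C'$, small $\varepsilon$ and large $N$, condition (3.1) allows $\Gamma=7\varepsilon$.

If the formula is satisfiable, the promise holds with slack for $(r,t)=(1+\varepsilon,\frac12-2\varepsilon)$. A solution of $(\mathcal H_p)$ then has $r(a)-t(a)\le\frac12+6\varepsilon$. Otherwise, (b) shows that every center has

$$
r(a)-t(a)=2\max_{i\le m}D_i(a)-\min_{i>m}D_i(a)\ge\tfrac12+7\varepsilon .
$$

So running the algorithm with a time limit and checking its output decides the formula. The instance has size $2^{O(\varepsilon^qN)}N^{O(1)}$, and the total time is $2^{O(cN)}N^{O(1)}$. This contradicts Gap-ETH for small $c$. ∎

## 5. Conclusion

Among the $p$-norms with $p<\infty$, only the Euclidean norm gives SSLM a unique center and, unless P = NP, polynomial-time exact training. Convex training remains accurate to order $\Delta_p$ near $p=2$, and this order is optimal. For fixed $p\ne2$, the optimal running time is governed by $\max\{p,2\}$, the cotype of the space. The soft-margin results include two-class SVDD as the case $\mu=0$.

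Two questions remain for the hard-margin model. One is whether the factor $\log(1/\varepsilon)$ in Theorem 8 is needed. The other is whether the lower bound persists when the separating ball may have any radius.

## Appendix A. Proof of Lemma 3

For $p=1$, we have $W(u)=A\max\{1,|u|\}-B|u|$ and $u_0=1$. Let $p>1$ and define $Q(u)=\phi_1'(u)/(pu^{p-1})$ for $u>0$. This function is continuous and tends to $1$ at infinity. For $u\ne1$,

$$
Q'(u)=-\frac{p-1}{2u^2}\Big[(1+1/u)^{p-2}-|1-1/u|^{p-2}\Big], \tag{A.1}
$$

which has the sign of $2-p$. For $u\le1/2$, the mean value theorem gives

$$
Q(u)=(p-1)\zeta^{p-2}u^{2-p}\quad\text{for some }\zeta\in[1/2,3/2]. \tag{A.2}
$$

Thus $Q$ increases from $0$ to $1$ if $p<2$, and decreases from $\infty$ to $1$ if $p>2$. In these two cases $W'(u)/(pu^{p-1})$ equals $AQ-B$ and $A-BQ$, respectively. It is therefore strictly increasing and has a unique zero $u_0$.

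For small $s$, (A.2) gives $Q(1/4)=1+O(s)$, so $u_0<1/4$. Applying (A.2) at $u_0$ gives $u_0^s=(B/A)e^{O(s)}$, that is, $u_0\asymp(B/A)^{1/s}$.

On $[u_0/2,2u_0]$, the mean value theorem in (A.1) gives $|Q'(u)|\asymp su_0^{1-p}$. Hence $|W'(u)|\asymp s|u-u_0|$ on this interval, and integration gives $\omega\asymp su_0^2$. ∎

## Appendix B. Proof of Proposition 4

**Step 1: a system of equations.** A *block* is a nonzero vector in $\{0,\pm1\}^N$ with at most six nonzero entries. A *layer* is a family of blocks whose supports partition $\{1,\dots,N\}$. We construct $K=O(1)$ layers such that, for a constant $\delta>0$:

- If the formula is satisfiable, some $z\in\{\pm1\}^N$ is orthogonal to all blocks.
- Otherwise, for each $z\in\{\pm1\}^N$, some layer has at least $\delta N$ blocks not orthogonal to $z$.

Encode truth by $+1$. Replace a clause with literals $l_1,l_2,l_3$ by the equation

$$
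l_1+l_2+l_3+z'+z''+f=0,
$$

where $z',z''$ are new sign variables and $f$ is common to all clauses. By a global sign change, we may assume $f=-1$. The equation is then solvable in $z',z''$ exactly when the clause is true.

Give each of the $6n_0$ occurrences of a variable its own copy. Join the copies of each variable by equality constraints along a bounded-degree graph of edge expansion at least one (Papadimitriou and Yannakakis, 1991). Switching the minority copies to the majority value repairs at least as many equations as it breaks. So at least $\delta_0n_0$ equations fail in the unsatisfiable case.

Each variable now occurs in boundedly many equations. Color the equations with $K=O(1)$ colors so that those of one color have disjoint supports. Finally, give each variable a twin. The layer of a color consists of its equations, their copies on the twins, and the equations $z_j-z_j^{\rm twin}=0$ for the variables that the color does not cover. Both properties follow.

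**Step 2: examples in $\mathbb R^N$.** We split each layer into nonempty groups of blocks.

If $p<2$, put $H=1$ and use at most $k$ groups of at most $2N/k$ blocks. The positive examples of a layer are the vectors $\sum_v\sigma_v\sigma'_{\mathrm{group}(v)}v$, summed over its blocks. Here $\sigma$ ranges over a four-wise independent sign space of size $O(N^2)$, the same for all layers (Alon et al., 1986), and the group signs $\sigma'$ are arbitrary. The only negative example is $0$.

If $p>2$, put $H=1/\gamma$ and use at most $2N/k$ groups of at most $k$ blocks. For each group, all vectors $H\sum_{v\in\mathrm{group}}\pm v$ are positive examples. The negative examples are $\pm v^0$, where $v^0$ is the sum of the blocks of one layer.

In both cases $\|x\|^p\le6N$, and the positive examples come in pairs $\pm x$. For a center $a\in\mathbb R^N$, we have $\|x-a\|^p=E(x)-O(x)$, where

$$
E(x)=\sum_j\phi_{|x_j|}(a_j),\qquad O(x)=\sum_j\operatorname{sgn}(x_j)\chi_{|x_j|}(a_j).
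$$

Put $E_0(x)=\sum_j\phi_{|x_j|}(u_0)$ and $r_0=2^p(6+u_0^p)N$, so that $\|x\|^p\le E_0(x)\le r_0$. Assign the offset $c_x=r_0-E_0(x)$ to a positive example and $c_x=(1+t_0)r_0-E_0(x)$ to a negative one. Until Step 4, we work with $\tilde D(x)=\|x-a\|^p+c_x$.

At any $a\in\{\pm u_0\}^N$, we have $E=E_0$. If $a=u_0z$ with $z$ orthogonal to all blocks, then also $O(x)=0$ for every example. If $a$ has uniformly random signs, then $\mathbb EO(x)=0$. This proves (a) for $\tilde D/r_0$.

**Step 3: the lower bound.** Fix $a\in\mathbb R^N$. We claim that every positive $x$ and negative $x'$ satisfy

$$
A\big(E(x)+c_x\big)-B\big(E(x')+c_{x'}\big)\ge(\nu-Bt_0)r_0+\sum_j\big(W(a_j)-W(u_0)\big)-C\gamma^2u_0^2N. \tag{B.1}
$$

For $p<2$, this is an equality without the last term. For $p>2$, Jensen's inequality gives

$$
\phi_H(u)\ge(H^2+u^2)^{p/2}\ge H^p+\psi(u).
$$

Since $u_0\le H$, Taylor's formula gives $\phi_H(u_0)\le H^p+CH^{p-2}u_0^2$. The vector $x$ has at most $6k$ nonzero entries, and $kH^{p-2}=\gamma^2N$. Therefore

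$$
E(x)-E_0(x)\ge\sum_j\big(\psi(a_j)-\psi(u_0)\big)-C\gamma^2u_0^2N,
$$

and (B.1) follows.

Spread the weight $B$ uniformly over the negative examples, so that their odd parts $O$ cancel. Give one positive pair $\pm x$ the weights $(A\pm\kappa)/2$, with the larger weight on the member farther from $a$. Then $\sum_iy_i\lambda_i\tilde D(x_i)$ is at least the right side of (B.1) plus $\kappa|O(x)|$. For $k>1$, we choose the pair maximizing $|O(x)|$. For $k=1$, we average over all pairs, which gives the weights required in (b).

Call coordinate $j$ *bad* if $\big||a_j/u_0|^p-1\big|\ge1/12$. If more than $\delta N/2$ coordinates are bad, the sum in (B.1) is at least $\delta N\omega/2$. This covers $a=0$ for every formula.

Suppose instead that at most $\delta N/2$ coordinates are bad and the formula is unsatisfiable. Let $z$ be a sign vector of $a$. Some layer has at least $\delta N/2$ blocks that contain no bad coordinate and are not orthogonal to $z$. Call these blocks *witnesses*.

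The function $\chi_H(u)$ is odd in $u$, jointly homogeneous of degree $p$, and nondecreasing in each of $H,u\ge0$. So $\chi_H(\tau u_0)/\chi_H(u_0)$ lies between $1$ and $\tau^p$ for $\tau>0$. At a coordinate that is not bad, $\chi_H(a_j)/\chi_H(u_0)$ is therefore within $1/12$ of $z_j$. Also $\chi_H(u_0)\ge\chi_H(\bar u)\ge H^{p-1}\bar u$. Hence $Y_v:=\sum_jv_j\chi_H(a_j)$ satisfies

$$
|Y_v|\ge\big(1-\tfrac6{12}\big)\chi_H(u_0)\ge\tfrac12H^{p-1}\bar u\qquad\text{for every witness }v.
$$

If $p>2$, some group contains at least $\delta k/4$ witnesses. Aligning the signs in this group gives

$$
|O(x)|\ge c\bar ukH^{p-1}=c\bar u\gamma N .
$$

For $k=1$, the witnesses are a fraction at least $\delta/(2K)$ of all blocks, so a bound of the same form holds for the average of $|O(x)|$.

If $p<2$, consider a group with $n'$ witnesses and put $Z=\sum_{v\in\mathrm{group}}\sigma_vY_v$. Four-wise independence gives $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. As in Berger (1997), Hölder's inequality yields

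$$
\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}\ge c\bar u\sqrt{n'}\ge c\bar un'\sqrt{k/(2N)} .
$$

Summing over the groups and aligning their signs gives an example with $|O(x)|\ge c\bar u\sqrt{kN}=c\bar u\gamma N$. For $k=1$, the bound holds on average over this layer, which supplies a fraction $1/K$ of the positive examples.

In every case, since $r_0\le CN$, suitable constants in (3.1) give

$$
\sum_iy_i\lambda_i\tilde D(x_i)\ge(\nu-Bt_0+2\Gamma)r_0 . \tag{B.2}
$$

**Step 4: realizing the offsets.** Replace each $x$ by the $M$ vectors $(x,c_x^{1/p}e)\in\mathbb R^{N+M}$, where $e$ runs through the standard basis of $\mathbb R^M$. Divide its weight equally among them. At a center $(a,0)$, each copy has $p$th-power distance $\tilde D(x)$.

At a general center $(a,w)$, inequality (2.1) shows that the average over the copies differs from $\tilde D(x)+\|w\|^p$ by at most $\eta c_x+C\eta^{1-p}\|w\|^p/M$. Since $c_x\le\frac32r_0$ and $A+B\le4$, the weighted sum is at least

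$$
\sum_iy_i\lambda_i\tilde D(x_i)-6\eta r_0+\big(\nu-4C\eta^{1-p}/M\big)\|w\|^p .
$$

Take $\eta=\Gamma/6$ and $M=\lceil4C\eta^{1-p}/\nu\rceil$, and scale all vectors by $r_0^{-1/p}$. Then (B.2) gives (b) and the second assertion of (c). The norm bound, the symmetry and the size bound follow from the construction. ∎

## Appendix C. The Algorithm in Theorem 8

Scale and translate so that $r=1$ and $x_1=0$. Then $\|a^*\|\le1$, and positive examples have norm at most $2$. Any $a$ with $r(a)\le2$ has $\|a\|\le2$. A negative example of norm above $5$ then has $D_i(a)\ge3\ge r(a)+t$, so we discard such examples.

**Step 1: removing the part of $a^*$ that no example detects.** Put $S_i=\{j:\varepsilon|a_j^*|\le|x_{ij}|\}$ and start from $S=\emptyset$. While some $i$ has $\sum_{j\in S_i\setminus S}|a_j^*|^p>\varepsilon^p$, add $S_i$ to $S$. This uses a set $J$ of at most $\varepsilon^{-p}$ examples.

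Write $a^*=a^\circ+v$, with $a^\circ$ supported on $S$ and $v$ on its complement. Splitting the sum according to membership in $S_i$ gives

$$
\sum_j\min\{|x_{ij}|,|v_j|\}^p\le2\varepsilon^p\qquad\text{for every }i.
$$

For scalars $x$ and $u$, inequality (2.1) implies

$$
|\psi(x-u)-\psi(x)-\psi(u)|\le C\max\{|x|,|u|\}^{p-1}\min\{|x|,|u|\}.
$$

Hölder's inequality now gives $|D_i(a^*)-D_i(a^\circ)-\|v\|^p|\le C\varepsilon$. Therefore $r(a^\circ)\le1+C\varepsilon$ and $t(a^\circ)\ge t-2C\varepsilon$.

**Step 2: enumeration.** Put $\sigma=\ln(4\ell)$ and $h=(\varepsilon^q/\sigma)^{1/p}$. Let $z\in\mathbb Z^d$ be $a^\circ/h$ rounded toward zero. Then $\|hz\|\le1$ and $\sum_j|z_j|\le h^{-p}$.

If $z_j\ne0$, then $|x_{ij}|\ge\varepsilon h$ for some $i\in J$. Given $J$, at most $5^p\varepsilon^{-2p}h^{-p}$ coordinates qualify. The number of candidates $(J,z)$ is thus at most

$$
(\ell+1)^{\varepsilon^{-p}}\,(C\varepsilon^{-2p})^{h^{-p}}\le\ell^{\,C'\varepsilon^{-q}\log(1/\varepsilon)},
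$$

and we try them all.

**Step 3: linear programming and rounding.** For each candidate, seek marginal laws for $U=hz+V$. Each $V_j$ lies on a grid in $[-h,h]$ that contains $0$ and has mesh at most $\varepsilon/d$. We impose the linear constraints

$$
\mathbb E\|V\|^p\le1,\qquad \mathbb ED_i(U)\le1+C\varepsilon,\qquad \mathbb ED_{i'}(U)-\mathbb ED_i(U)\ge t-C\varepsilon\qquad(i\le m<i').
$$

For the correct candidate and a large enough $C$, they are feasible: round $a^\circ-hz$ toward zero onto the grid. Take any feasible solution for any candidate and sample its coordinates independently.

Fix $i$. Put $\xi=x_i-hz$, $M_j=|\xi_j|+|V_j|$ and $Z_j=\psi(\xi_j-V_j)-\psi(\xi_j)$. Then

$$
\|\xi\|\le6,\qquad \sum_j\mathbb EM_j^p\le C,\qquad |Z_j|\le pM_j^{p-1}|V_j| .
$$

At most $6^p\sigma$ coordinates have $|\xi_j|^p>1/\sigma$. The restriction of $V$ to them has norm at most $6\varepsilon$. By Hölder's inequality, they contribute at most $C\varepsilon$ to $\sum_j|Z_j|$.

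On the other coordinates, $M_j\le2\sigma^{-1/p}$, so $|Z_j|\le C\varepsilon/\sigma$. Moreover,

$$
Z_j^2\le CM_j^ph^p\quad(p<2),\qquad\qquad Z_j^2\le CM_j^p\sigma^{-(p-2)/p}h^2\quad(p>2).
$$

In both cases their total variance is at most $C\varepsilon^2/\sigma$. For a large constant $C'$, Bernstein's inequality gives

$$
\Pr\big(|D_i(U)-\mathbb ED_i(U)|>C'\varepsilon\big)\le2e^{-\sigma}=\frac1{2\ell}.
$$

With probability at least $1/2$, all $\ell$ distances are within $C'\varepsilon$ of their expectations. After rescaling $\varepsilon$, the point $U$ solves $(\mathcal H_p)$. Success can be checked, so repetition raises the success probability to any constant below one. ∎
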